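# A SHORT PROOF OF THE NONSEPARATION THEOREM FOR UNIFORM TANGENT CONES

Claude

*Autonomous unpublished manuscript*

A short self-contained proof of the nonseparation theorem of Krastanov and Ribarska is given. The theorem concerns two closed subsets of a Banach space having, at a common point, a uniform and a sequence uniform tangent cone. If these cones are approximately transversal and have an approximately common direction, then the point is not isolated in the intersection. The proof obtains another common point as an almost minimizer of a single explicit function, and it works under a weaker restriction on the constants. As an application, the finite-dimensional theorem for Clarke tangent cones is recovered.

**2010 Mathematics Subject Classification:** 49K27, 49J52, 46N10.

**Key words:** nonseparation of sets, uniform tangent cone, exact penalty, Ekeland's variational principle.

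**1. Introduction.** Many proofs of the Pontryagin maximum principle rest on a theorem about the separation of two sets (cf. [13] and the references there). The sets $A$ and $B$ are called locally separated at a common point $x_0$ if $x_0$ is isolated in $A\cap B$. In finite dimensions, closed sets are not locally separated if their Clarke tangent cones at $x_0$ are strongly transversal, that is, if the difference of the cones is the whole space and their intersection is not $\{0\}$. This fails if one of the cones is replaced by a Boltyanskii cone (cf. [5]). It also fails in $l_2$, as a Hilbert cube and a suitable ray show (cf. [10]). Krastanov and Ribarska obtained a Banach space version by requiring the approximation to be uniform with respect to the direction. This is Theorem 2.6 of [10], from which they derive a multiplier rule and a maximum principle.

The note [10] states the theorem without proof and points to the method of [12] (cf. also [11]). The simplest route to it that we know from the literature is due to Bivas, Krastanov and Ribarska and has three stages. First, uniform tangent vectors are used to decrease the distance between a point of $A$ and a point of $B$ (Proposition 3.3 of [3]). Second, a transfinite induction turns this local decrease into an estimate for the distance to $A\cap B$, called subtransversality (Theorem 2.3 and Proposition 2.8 of [2]). Third, sequences in $A$ and $B$ are constructed along two close tangent directions, and the estimate is used to find nearby common points and to show that they differ from $x_0$ (Proposition 3.1 of [2]). It is known that Ekeland's variational principle [9] can replace the induction in the second stage (cf. [1] and [7]).

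Our proof needs neither the estimate for the distance to $A\cap B$ nor the approximating sequences. We take a unit tangent vector $u$ and look for a common point of the sets which is as close as possible to $x_0+ru$. To this end we consider on $A\times B$ the function
$$\|a-b\|+c\,\|a-(x_0+ru)\|.$$
For a suitable $c$ and small $r>0$, transversality makes this function decrease at each nearby pair with $a\ne b$, and the common direction makes it decrease at $(x_0,x_0)$. So an almost minimizer satisfies $a=b\ne x_0$.

The ingredients are known. The term $\|a-b\|$ is the coupling function of [8], its decrease is computed as in Proposition 3.3 of [3], and exact penalization is classical (cf. [6]). What we add is the second term, centered away from $x_0$, which lets one minimization do the work of all three stages.

Section 2 contains the definitions and the proof, including the few lines that establish the form of Ekeland's principle we need. Section 3 treats Clarke tangent cones in finite dimensions.

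**2. A non-separation property.** In what follows $X$ is a Banach space, $\bar{\mathbf B}$ is its closed unit ball, and $X\times X$ carries the maximum norm. Cones are not assumed to be convex or closed. The first two definitions are taken from [10].

**Definition 2.1.** *Let $S\subset X$ be closed and $x_0\in S$. A bounded set $D$ is a uniform tangent set to $S$ at $x_0$ if for every $\eta>0$ there is $\delta>0$ such that, whenever $v\in D$ and $x\in S\cap(x_0+\delta\bar{\mathbf B})$, the relation*
$$S\cap\bigl(x+t(v+\eta\bar{\mathbf B})\bigr)\ne\emptyset \tag{1}$$
*holds for all sufficiently small $t>0$. If (1) is required only along a sequence of positive numbers $t$ tending to zero, then $D$ is a sequence uniform tangent set. In both cases the admissible values of $t$ may depend on $x$ and $v$.*

**Definition 2.2.** *A cone $C$ is a (sequence) uniform tangent cone to $S$ at $x_0$ if $C\cap\bar{\mathbf B}$ is a (sequence) uniform tangent set to $S$ at $x_0$.*

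The two notions were later shown to coincide (cf. [4]), but we do not use this. Our only tool is the following weak form of Ekeland's principle [9].

**Lemma 2.3.** *Let $(Z,d)$ be a complete metric space, $F:Z\to[0,\infty)$ be continuous, $z_0\in Z$ and $\eta>0$. Then there is $z\in Z$ such that $F(z)\le F(z_0)$ and $F(z)\le F(y)+\eta\,d(y,z)$ for all $y\in Z$.*

**Proof.** Given $z_k$, let $m_k:=\inf_{y\in Z}\bigl(F(y)+\eta\,d(y,z_k)\bigr)$ and choose $z_{k+1}$ with
$$F(z_{k+1})+\eta\,d(z_{k+1},z_k)\le\min\{F(z_k),\ m_k+2^{-k}\}$$
(if the minimum equals $F(z_k)$, take $z_{k+1}=z_k$). Summation gives $\eta\sum_k d(z_{k+1},z_k)\le F(z_0)$, so $z_k$ tends to some $z$, and $F(z)\le F(z_0)$. It remains to let $k\to\infty$ in $F(z_{k+1})\le F(y)+\eta\,d(y,z_k)+2^{-k}$. □

We can now prove the main result.

**Theorem 2.4.** *Let $A,B\subset X$ be closed and $x_0\in A\cap B$. Let $C^A$ be a uniform tangent cone to $A$ at $x_0$, and $C^B$ a sequence uniform tangent cone to $B$ at $x_0$. Suppose that for some $M\ge1$ and $\varepsilon\in(0,1)$:*

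(H1) *for every unit vector $v$ there are $p\in C^A\cap M\bar{\mathbf B}$ and $q\in C^B\cap M\bar{\mathbf B}$ with $\|v-(p-q)\|\le\varepsilon$;*

(H2) *there are $u\in C^A$ and $w\in C^B$ with $\|u\|=1$, $\|w\|\le1$ and $M\|u-w\|<1-\varepsilon$.*

*Then every neighborhood of $x_0$ contains a point of $A\cap B$ different from $x_0$.*

**Proof.** We may assume that $x_0=0$. Choose $c$ with $\|u-w\|<c<(1-\varepsilon)/M$ and set
$$\gamma:=\min\{\,1-\varepsilon-cM,\ \ c-\|u-w\|\,\},\qquad \eta:=\frac{\gamma}{M+4}.$$
The numbers $c,\gamma,\eta$ lie in $(0,1)$. Let $\delta>0$ correspond to $\eta/M$ in Definition 2.1 for both $C^A\cap\bar{\mathbf B}$ and $C^B\cap\bar{\mathbf B}$. Fix any $r\in(0,\delta/3]$ and define on $X\times X$ the 3-Lipschitz function
$$F(x,y):=\|x-y\|+c\,\|x-ru\|.$$
Apply Lemma 2.3 to $F$ on $A\times B$, with $z_0=(0,0)$, and let $(a,b)$ be the resulting point. From $F(a,b)\le F(0,0)=cr$ we get $\|a-ru\|\le r$ and $\|a-b\|\le r$. Hence $\|a\|\le2r$ and $\|b\|\le3r\le\delta$. Since $r$ is arbitrarily small, it suffices to show that $a=b\ne0$.

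Let $p\in C^A\cap M\bar{\mathbf B}$ and $q\in C^B\cap M\bar{\mathbf B}$. By Definition 2.1, applied to $p/M$ and $q/M$, the set $A$ meets $a+t(p+\eta\bar{\mathbf B})$ for all small $t>0$, and $B$ meets $b+t(q+\eta\bar{\mathbf B})$ for some sequence of positive $t$ tending to zero. So there are arbitrarily small $t>0$ for which some $(a',b')\in A\times B$ lies within $\eta t$ of $(a+tp,b+tq)$. For such $t$ the choice of $(a,b)$ gives
$$F(a,b)\le F(a',b')+\eta(M+\eta)t\le F(a+tp,b+tq)+\eta(3+M+\eta)t.$$
Thus, for every such pair $p,q$,
$$F(a+tp,b+tq)>F(a,b)-\gamma t\quad\text{for some arbitrarily small }t>0. \tag{2}$$

If $a\ne b$, take $p,q$ from (H1) for $v:=(b-a)/\|b-a\|$. For $0<t\le\|a-b\|$ we have $\|a-b+tv\|=\|a-b\|-t$, and therefore
$$F(a+tp,b+tq)\le F(a,b)-t+\varepsilon t+cMt\le F(a,b)-\gamma t,$$
contrary to (2).

If $a=b=0$, take $p=u$ and $q=w$. For $0<t\le r$ we have
$$F(tu,tw)=t\|u-w\|+c(r-t)\le F(0,0)-\gamma t,$$
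again contrary to (2). Hence $a=b\ne0$. □

The theorem of Krastanov and Ribarska is a particular case.

**Corollary 2.5** (Theorem 2.6 of [10]). *Let $A$, $B$, $x_0$, $C^A$ and $C^B$ be as in the first two sentences of Theorem 2.4. Let $M>1$ and $0<\varepsilon<1/(9+8M)$, and suppose that:*

(A1) *every unit vector is at distance less than $\varepsilon$ from $(C^A\cap M\bar{\mathbf B})-(C^B\cap M\bar{\mathbf B})$;*

(A2) *there are unit vectors $v_0\in X$, $\tilde v_0^A\in C^A$ and $\tilde v_0^B\in C^B$ with $\|\tilde v_0^A-v_0\|<\varepsilon$ and $\|\tilde v_0^B-v_0\|<\varepsilon$.*

*Then for every positive integer $n$ there is $\bar x\in A\cap B$ with $0<\|\bar x-x_0\|<1/n$.*

**Proof.** Condition (A1) implies (H1). The vectors $u:=\tilde v_0^A$ and $w:=\tilde v_0^B$ satisfy (H2), because $M\|u-w\|<2M\varepsilon<1-\varepsilon$. □

**Remark 2.6.** Only $\varepsilon<1/(1+2M)$ was used in the last proof. Condition (H2) is of the same kind as the one in Proposition 3.1 of [2], and its strict inequality cannot be replaced by a non-strict one. Indeed, given $M\ge1$ and $\varepsilon\in(0,1)$, let $A=C^A$ and $B=C^B$ be lines through the origin of the Euclidean plane, meeting at an angle $\theta$ with $\sin\theta=(1-\varepsilon)/M$. Every unit vector is a difference of a vector in $A$ and a vector in $B$, both of norm at most $1/\sin\theta$. Multiplying these vectors by $1-\varepsilon$ gives (H1). If $u\in A$ is a unit vector and $w$ is its orthogonal projection on $B$, then $M\|u-w\|=1-\varepsilon$. However, $A\cap B=\{0\}$.

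**3. An application.** Recall that $v$ belongs to the Clarke tangent cone to $S$ at $x_0$ if for every $\eta>0$ there are $\delta,\lambda>0$ such that (1) holds for all $x\in S\cap(x_0+\delta\bar{\mathbf B})$ and $t\in(0,\lambda]$. The next result is well known (cf. [13] and Corollary 2.7 of [10]). Theorem 2.4 yields it without any appeal to the uniformity of the whole Clarke cone.

**Corollary 3.1.** *Let $A$ and $B$ be closed subsets of a finite-dimensional normed space $X$, and let $T^A$ and $T^B$ be their Clarke tangent cones at $x_0\in A\cap B$. If $T^A-T^B=X$ and $T^A\cap T^B\ne\{0\}$, then $A$ and $B$ are not locally separated at $x_0$.*

**Proof.** Take a unit vector $u\in T^A\cap T^B$ and a finite $\frac12$-net $v_1,\dots,v_k$ of the unit sphere. Write $v_i=p_i-q_i$ with $p_i\in T^A$ and $q_i\in T^B$. Let $C^A$ consist of the nonnegative multiples of $u,p_1,\dots,p_k$, and let $C^B$ consist of those of $u,q_1,\dots,q_k$.

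Both are uniform tangent cones. Indeed, for a given $\eta$, one $\delta$ serves the finitely many unit vectors $e$ of the cone. It also serves the vectors $se$ with $0\le s\le1$, since $st(e+\eta\bar{\mathbf B})\subset t(se+\eta\bar{\mathbf B})$. Now Theorem 2.4 applies with $\varepsilon=\frac12$, $M=\max_i\{1,\|p_i\|,\|q_i\|\}$ and $w=u$. □
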